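\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}

\title{Exponential Iteration Bounds for the Fast EM Algorithm\\ in Linear Mixed Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear mixed models (LMMs) with an unstructured random-effects covariance are often fitted by the EM algorithm. Tan, Roche, Zhou and Mukherjee make each iteration cheap in high dimensions by sketching the kernel of the covariates, but do not bound the number of iterations. We show that no general polynomial bound exists. On bounded runs in a model of fixed size, EM reaches an $\epsilon$-stationary point in $\exp(O(1/\epsilon))$ iterations. This order is attained with two random effects, and the sketch itself can be the cause. We give an example and a starting point for which reaching accuracy $c/\sqrt{s}$ takes $O(s)$ iterations with the exact kernel, but $\exp(\Omega(\sqrt{s}))$ iterations, with probability at least $0.9$, with a sketch of $s$ rows. Random data do not remove the difficulty. For a class of unbalanced designs, every kernel, and an open set of starting points, responses drawn from the model make the time to come within a constant of the limiting log-likelihood exceed $t$ with probability $\Omega(1/\log^2t)$. This time has no finite moment of any positive order.
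\end{abstract}

\section{Introduction}

Linear mixed models are a standard tool for clustered and longitudinal data, and the EM algorithm is a classical way to estimate their variance components \cite{LW82,LLS87}. Its cost is the cost of one iteration times the number of iterations. Tan, Roche, Zhou and Mukherjee \cite{TRZM18} reduce the first factor when the number of covariates $p$ far exceeds the sample size $n$. They approximate an $n\times n$ kernel by a subsampled randomized Hadamard transform (SRHT) with $s$ rows, where $s$ grows as the inverse square of the tolerated error. An iteration of their \emph{fast EM} then costs $O(\max\{n^2s,n^3\})$. This is the only algorithm they offer for models with several groups, so it is natural to ask whether the bound extends to a polynomial bound on total running time. We show that it does not.

EM converges linearly near a nondegenerate interior maximum \cite{DLR77}. It has long been known to be slow in LMMs with small variance components, and Newton-type and reparameterized methods were developed as alternatives \cite{LB88,MvD98,LRW98}. The general non-asymptotic guarantee is due to Kunstner, Kumar and Schmidt \cite{KKS21}: within $t$ iterations, some step has Kullback--Leibler (KL) size $O(1/t)$. Chen, Li and So \cite{CLS24} showed that small steps of this kind need not certify stationarity, and that Bregman methods can stall for any prescribed time near a non-stationary boundary point. Theirs is the closest earlier lower bound that we know. It concerns separable geometries and a nearly vanished coordinate that ought to grow again. For Gaussian mixtures, EM is known to suffer polynomial slowdowns under over-specification \cite{DHK20}, and local escape times exponential in the squared separation of the components \cite{Mix26}. In our examples the data stay bounded, the starting point stays fixed, and the vanishing eigenvalue moves in the direction that the likelihood favors.

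Our lower bounds rest on two ideas. The first is that, near a singular covariance, EM rotates the range of the covariance at a speed proportional to its smallest eigenvalue. That eigenvalue is of order $1/t$, so $t$ iterations achieve what a gradient flow achieves in time $\log t$. The second is that delays which are harmless for a gradient flow are easy to produce. A sketch tilts a flat ridge by about $s^{-1/2}$, which gives a delay of order $\sqrt s$. Random data fall within distance $a$ of a saddle-node bifurcation with probability of order $a$, which gives the classical delay of order $a^{-1/2}$ \cite{PM80}. EM exponentiates both delays.

\paragraph{Contribution} Table~\ref{tbl} summarizes the results. Theorems~\ref{thm:upper} and~\ref{thm:sketch} together show that the worst-case dependence on the accuracy is $\exp(\Theta(1/\epsilon))$. Theorem~\ref{thm:tail} concerns a constant accuracy and random responses. Corollary~\ref{cor} extends it to every fixed starting point when the design is random too and the groups are large and numerous enough. In particular the smoothed running time is then infinite, whereas that of $k$-means is polynomial \cite{AMR11}.

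\begin{table}[ht]
\caption{Numbers of EM iterations. The stopping times are defined in \S\ref{sec:lmm}.}
\label{tbl}
\centering\small
\begin{tabular}{l|l|l}
\hline
Source & Target and setting & Iterations\\ \hline
\cite{KKS21} & a step of KL size $\epsilon$ & $O(1/\epsilon)$\\
Theorem~\ref{thm:upper} & $\epsilon$-stationarity; bounded runs, fixed size & $\exp(O(1/\epsilon))$\\
Theorem~\ref{thm:sketch} & $\epsilon$-stationarity; an example with $s\asymp\epsilon^{-2}$ & $\exp(\Omega(1/\epsilon))$\\
Theorem~\ref{thm:tail} & constant gap; dropout designs, open set of starts & tail $\Omega(1/\log^2t)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Notation} Unless specified otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Variables written as subscripts of $f$ or $F$ denote partial derivatives. The superscript $(i)$ marks group $i$, and $+$ marks the next iterate. We write $a\asymp b$ when $a/b$ lies between two positive constants.

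\paragraph{Organization} Section~\ref{sec:lmm} defines the algorithm, and Section~\ref{sec:boundary} describes it near a singular covariance. Sections~\ref{sec:worst} and~\ref{sec:avg} prove the worst-case and average-case bounds. Section~\ref{sec:concl} concludes.

\section{Linear Mixed Models and the Fast EM}\label{sec:lmm}

We use the $\ell_2$-regularized model of \cite{TRZM18}, with the intercept known and subtracted:
\[
y=X\beta+Z\gamma+e,\qquad \beta\sim\mathcal N(0,\Phi),\quad\gamma\sim\mathcal N(0,I_m\otimes H),\quad e\sim\mathcal N(0,vI_n).
\]
The three random vectors are independent, and $Z$ is block diagonal with $m$ blocks $Z^{(i)}\in\R^{n_i\times d}$. The covariates enter through the kernel $K=X\Phi X^\top$. Given data $\omega=(K,Z,y)$, the parameter $\theta=(H,v)$ is estimated by minimizing
\[
f(\theta)=\frac1m\left(\log\det M+y^\top M^{-1}y\right),\qquad M=K+Z(I_m\otimes H)Z^\top+vI.
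\]

\paragraph{The algorithm} The posterior means are $\widehat\gamma^{(i)}=HZ^{(i)\top}(M^{-1}y)^{(i)}$ and $\widehat e=vM^{-1}y$. The posterior covariance of $\gamma^{(i)}$ is $H-HZ^{(i)\top}(M^{-1})^{(i)}Z^{(i)}H$. With $G=f_H$, the updates of \cite[\S4.2]{TRZM18} therefore read
\begin{equation}\label{eq:em}
H^+=H-HGH,\qquad v^+=v-\frac mn\,v^2f_v .
\end{equation}
A starting point has $H_0\succ0$ and $v_0>0$. The fast EM runs \eqref{eq:em} with $K$ replaced by
\begin{equation}\label{eq:srht}
K'=\frac1s\sum_{j\in\mathcal S}a_ja_j^\top,\qquad a_j=X\sqrt\Phi\,Dw_j .
\end{equation}
Here $p$ is a power of two after padding, the $w_j\in\{\pm1\}^p$ are the rows of the Walsh--Hadamard matrix, $D$ is a diagonal matrix of independent random signs, and $\mathcal S$ is a uniform $s$-subset of $\{1,\dots,p\}$.

We use two standard properties. The first is the EM inequality \cite{DLR77}: for all $\theta'$,
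\begin{equation}\label{eq:major}
f(\theta')-f(\theta)\le Q(\theta')-Q(\theta),\qquad
Q(\theta')=\log\det H'+\tr(H'^{-1}H^+)+\frac nm\Big(\log v'+\frac{v^+}{v'}\Big).
\end{equation}
Thus $f(\theta_t)$ decreases to a limit $f_\infty\ge-\infty$. The second is equivariance. For $\rho>0$ and invertible $W$, the substitution
\begin{equation}\label{eq:equiv}
(K,Z^{(i)},y)\mapsto(\rho^2K,\rho Z^{(i)}W,\rho y),\qquad (H,v)\mapsto(W^{-1}HW^{-\top},\rho^2v)
\end{equation}
maps runs to runs and changes $f$ by a constant. The same holds for orthogonal transformations of the observations within a group.

\paragraph{Measures of progress} Let $\chi(\theta)^2=\tr(GHG)+vf_v^2$. Then $2\chi$ is the norm of the gradient of $(R,\sigma)\mapsto f(RR^\top,\sigma^2)$, so $\chi$ vanishes at every local optimum, singular or not. Define
\[
S_\epsilon=\min\{t:\chi(\theta_t)\le\epsilon\},\qquad T_\delta=\min\{t:f(\theta_t)\le f_\infty+\delta\},
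\]
with $\min\emptyset=\infty$. Neither criterion asks EM to find a global optimum.

\section{EM Near a Singular Covariance}\label{sec:boundary}

For $d\ge2$ we use the coordinates
\[
H=\begin{pmatrix}C&Cx\\x^\top C&\lambda+x^\top Cx\end{pmatrix}=L\begin{pmatrix}C&0\\0&\lambda\end{pmatrix}L^\top,\qquad L=\begin{pmatrix}I&0\\x^\top&1\end{pmatrix},
\]
where $C\succ0$ has order $d-1$. Put $u=(C,v)$. At $\lambda=0$ the matrix $H$ is singular and $x$ determines its range. Since $v>0$, the function $f$ is smooth across $\lambda=0$, jointly with the data.

\begin{lemma}[Exact update]\label{lem:coord}
In these coordinates, $C^+=C-Cf_CC$ and
\[
x^+=x-\frac\lambda2(C^+)^{-1}f_x,\qquad
\lambda^+=\lambda-\lambda^2\Big(f_\lambda+\frac14f_x^\top(C^+)^{-1}f_x\Big).
\]
\end{lemma}
\begin{proof}
By the chain rule, $L^\top GL$ has diagonal blocks $f_C$ and $f_\lambda$ and upper right block $C^{-1}f_x/2$. Hence
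\[
H^+=L\begin{pmatrix}C-Cf_CC&-\lambda f_x/2\\-\lambda f_x^\top/2&\lambda-\lambda^2f_\lambda\end{pmatrix}L^\top .
\]
Block elimination in the middle factor gives the claim.
\end{proof}

Call $(\bar u,\bar x,0)$ a \emph{regular boundary point} for data $\bar\omega$ if $f_u=0$, $f_{uu}\succ0$ and $f_\lambda>0$ there. For $(x,\omega)$ near $(\bar x,\bar\omega)$, the function $f(\cdot,x,0)$ then has a smooth local minimizer $u_\omega(x)=(C_\omega(x),v_\omega(x))$. Define the profile $\varphi_\omega(x)=f(u_\omega(x),x,0)$.

The next lemma shows that $u$ follows this minimizer while $x$ performs gradient descent with step size $\lambda$. It is a discrete slow-manifold argument in the spirit of \cite{Tik52}.

\begin{lemma}[Slow drift]\label{lem:drift}
At a regular boundary point there are neighborhoods $\mathcal U$ of $\bar x$ and $\Omega$ of $\bar\omega$, a norm $|\cdot|_*$, and constants $\Gamma>0$, $A\ge1$ and $0<\bar\lambda\le1/(2A)$ with the following property. Say that $\theta$ \emph{tracks} if $0<\lambda<\bar\lambda$ and $|u-u_\omega(x)|_*<\Gamma\lambda$. If $\omega\in\Omega$, $x\in\mathcal U$ and $\theta$ tracks, then $\theta^+$ tracks, and
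\begin{enumerate}
\item[(a)] $\lambda^2/A\le\lambda-\lambda^+\le A\lambda^2$;
\item[(b)] $\|x^+-x+\frac\lambda2C_\omega(x)^{-1}\nabla\varphi_\omega(x)\|\le A\lambda^2$;
\item[(c)] $|f(\theta)-\varphi_\omega(x)|\le A\lambda$ and $\chi(\theta)^2\asymp\|\nabla\varphi_\omega(x)\|^2+\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
At $\lambda=0$, the map $u\mapsto u^+$ is EM for the model with $d-1$ random effects and blocks $Z^{(i)}\binom{I}{x^\top}$. Its Jacobian at the base point is $I-\mathcal Q^{-1}f_{uu}$, where
\[
\mathcal Q[\dot C,\dot v]=\tr\big((C^{-1}\dot C)^2\big)+\frac nm\frac{\dot v^2}{v^2}
\]
is the Hessian of the corresponding function $Q$. By \eqref{eq:major}, $0\prec f_{uu}\preceq\mathcal Q$. The Jacobian is thus self-adjoint in the inner product $\mathcal Q$, with spectrum in $[0,1)$. Let $|\cdot|_*$ be the associated norm.

By smoothness, and since $x^+-x=O(\lambda)$, there are $\rho<1$ and $A_0>0$ such that, near the base point,
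\[
|u^+-u_\omega(x^+)|_*\le\rho\,|u-u_\omega(x)|_*+A_0\lambda .
\]
Part (a) follows from Lemma~\ref{lem:coord} and $f_\lambda>0$. Set $\Gamma=2A_0/(1-\rho)$. At a tracking point, the right side above is less than $\Gamma\lambda(1+\rho)/2$, which is at most $\Gamma\lambda^+$ if $\bar\lambda$ is small. So $\theta^+$ tracks.

At a tracking point, $f=\varphi_\omega+O(\lambda)$, $f_u=O(\lambda)$, $f_x=\nabla\varphi_\omega+O(\lambda)$ and $C^+=C_\omega(x)+O(\lambda)$. This gives (b) and the first part of (c). Finally,
\[
\tr(GHG)\asymp\big\|L^\top GL\,\diag(C,\lambda)^{1/2}\big\|_F^2\asymp\|f_C\|_F^2+\|f_x\|^2+\lambda ,
\]
which gives the second part.
\end{proof}

Consider a run that starts at a tracking point. For as long as $x_t\in\mathcal U$, part (a) gives $1/A\le1/\lambda^+-1/\lambda\le2A$, and
\begin{equation}\label{eq:clock}
\lambda_t\le\frac A{t+1},\qquad\sum_{i<t}\lambda_i\le A(1+\log t),\qquad\sum_{i<t}\lambda_i^2\le A\lambda_0 .
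\end{equation}
If the run never leaves $\mathcal U$, then $\sum_t\lambda_t=\infty$.

\section{Worst-Case Bounds}\label{sec:worst}

\subsection{A guarantee for bounded runs}

Call a run \emph{$B$-bounded} if $\|K\|,\|Z\|,\|y\|\le B$, $H_0\succeq I/B$, $v_0\ge1/B$, and for all $t$,
\begin{equation}\label{eq:bounded}
\|H_t\|\le B,\qquad v_t\le B,\qquad K+v_tI\succeq I/B .
\end{equation}
If $K\succ0$ and the rows of the blocks together span $\R^d$, the sublevel sets of $f$ are bounded, so every run is $B$-bounded for some $B$.

\begin{theorem}[Iteration guarantee]\label{thm:upper}
There is a constant $A_1=A_1(n,d,B)$ such that every $B$-bounded run has $S_\epsilon\le\exp(A_1/\epsilon)$ for all $0<\epsilon\le1$.
\end{theorem}

Summing the decrease of $f$ gives only $\exp(O(\epsilon^{-2}))$. To obtain the right exponent we use the following result, which underlies Yomdin's quantitative Sard theorem.

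\begin{lemma}[{\cite[Chapter 4]{YC04}}]\label{lem:yc}
Let $\Sigma$ be a subset of a ball of radius $r$ in $\R^k$, defined by at most $q$ polynomial inequalities of degree at most $q$. There is $N=N(k,q)$ such that $\Sigma$ has at most $N$ connected components, and any two points in one component are joined in $\Sigma$ by a path of length at most $Nr$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
All constants depend only on $n,d,B$. We first bound how fast the variances can vanish. The posterior covariance of $\gamma$ is
\[
\big(I_m\otimes H^{-1}+Z^\top(K+vI)^{-1}Z\big)^{-1}\succeq I_m\otimes(H^{-1}+B^3I)^{-1},
\]
so $(H^+)^{-1}\preceq H^{-1}+B^3I$. Let $\kappa$ be the least eigenvalue of $K$. If $\kappa<1/(2B)$, then $v_t\ge1/(2B)$ for all $t$. Otherwise $v^+\ge v-v^2/(v+\kappa)$, so $1/v^+\le1/v+2B$. In both cases $v_t$ and the least eigenvalue of $H_t$ are at least $c_1/(t+1)$.

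Next put $\theta'=\theta^+$ in \eqref{eq:major}, as in \cite{KKS21}. With $\phi(z)=-z-\log(1-z)$, this gives
\[
f(\theta)-f(\theta^+)\ge\tr\phi(H^{1/2}GH^{1/2})+\frac nm\,\phi\Big(\frac mnvf_v\Big).
\]
The arguments of $\phi$ are bounded, and $\phi(z)\ge z^2/(2+2|z|)$. Therefore
\begin{equation}\label{eq:decrease}
f(\theta_t)-f(\theta_{t+1})\ge c_2\big(\|H^{1/2}GH^{1/2}\|_F^2+v^2f_v^2\big)\Big|_{\theta_t}\ge\frac{c_3\,\chi(\theta_t)^2}{t+1}.
\end{equation}

Divide the times $t<S_\epsilon$ into classes by $\chi(\theta_t)\in(\alpha/2,\alpha]$, where $\alpha=2\epsilon,4\epsilon,\dots$. Since $\chi$ is bounded, there are $O(\log(2/\epsilon))$ classes. Let $\Sigma_\alpha$ be the set of $(R,\sigma)$ for which $(RR^\top,\sigma^2)$ satisfies \eqref{eq:bounded} and $\chi\le\alpha$. The function $\chi^2$ is rational of bounded degree, so Lemma~\ref{lem:yc} applies. Thus $\Sigma_\alpha$ has $O(1)$ components, and $f$ varies by $O(\alpha)$ on each.

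Let $t_1<t_2<\cdots$ be the times in one class for which $(H_t^{1/2},v_t^{1/2})$ lies in a given component. By \eqref{eq:decrease} and monotonicity, for every $k$,
\[
\frac{c_3\alpha^2}4\sum_{j<k}\frac1{t_j+1}\le f(\theta_{t_1})-f(\theta_{t_k})=O(\alpha).
\]
Hence $\sum_j1/(t_j+1)\le1+O(1/\alpha)$. Summing over components and classes gives
\[
\log(S_\epsilon+1)\le\sum_{t<S_\epsilon}\frac1{t+1}=O(1/\epsilon).\qedhere
\]
\end{proof}

For $d=1$, the middle expression in \eqref{eq:decrease} is at least a constant times $\chi^4$, so $S_\epsilon=O(\epsilon^{-4})$. Exponential behavior on bounded runs therefore needs at least two random effects.

\subsection{A matching slowdown caused by the sketch}

Consider the following bivariate one-way layout, with $d=2$, $m=4$ and $n=20$. Groups 1 and 2 each contain the four observation vectors
\[
(2,1),\quad(-2,-1),\quad(0,0),\quad(0,0),
\]
and their blocks $Z^{(i)}$ consist of four stacked copies of $I_2$. Groups 3 and 4 have $Z^{(i)}=I_2$ and responses $(6,0)$ and $(0,6)$.

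\begin{theorem}[Exponential cost of sketching]\label{thm:sketch}
For this layout there are a starting point and positive constants $c,\mu,s_0,B$ such that the following holds. Suppose that $X\Phi X^\top=I_{20}$, that each column of $X\sqrt\Phi$ has norm at most $\mu$, and that $s_0\le s\le p/2$. Let $\epsilon=c/\sqrt s$.
\begin{enumerate}
\item[(i)] With the exact kernel, $S_\epsilon=O(s)$ and $T_\epsilon=O(\sqrt s)$.
\item[(ii)] With the sketched kernel, with probability at least $0.9$, the run is $B$-bounded and
\[
\min\{S_\epsilon,T_\epsilon\}\ge\exp(c\sqrt s)=\exp(c^2/\epsilon).
\]
\end{enumerate}
\end{theorem}

For large $p$, the hypotheses on $X$ hold, for example, when $X\sqrt\Phi$ consists of 20 rows of a normalized Hadamard matrix. The proof needs a lower bound on the error of the sketch. We obtain it from a Berry--Esseen bound for sampling without replacement.

\begin{lemma}[\cite{Hog78}]\label{lem:be}
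Let $q_1,\dots,q_p$ sum to zero, and put $\sigma^2=p^{-1}\sum q_j^2>0$ and $m_3=p^{-1}\sum|q_j|^3$. For a uniform $s$-subset $\mathcal S$ with $s\le p/2$, the distribution function of $s^{-1/2}\sum_{j\in\mathcal S}q_j$ is uniformly within $O(m_3/(\sigma^3\sqrt s))$ of that of $\mathcal N(0,(1-s/p)\sigma^2)$. The implied constant is absolute.
\end{lemma}

\begin{lemma}[Size of the sketch error]\label{lem:sketch}
For every nonzero symmetric $n\times n$ matrix $\Psi$ there are $b,\mu,s_0>0$ with the following property. If $K=I_n$, the columns of $X\sqrt\Phi$ have norm at most $\mu$, and $s_0\le s\le p/2$, then with probability at least $0.9$ the error $E=K'-I$ satisfies
\begin{equation}\label{eq:event}
\|E\|_F\le\frac b{\sqrt s}\qquad\text{and}\qquad|\langle\Psi,E\rangle|\ge\frac1{b\sqrt s}.
\end{equation}
\end{lemma}
\begin{proof}
The Hadamard rows are orthogonal, so $p^{-1}\sum_ja_ja_j^\top=I$ for every $D$. Each $Dw_j$ is uniform on $\{\pm1\}^p$. By Khintchine's inequality, $\mathbb E\|a_j\|^6$ is bounded in terms of $n$ alone. The variance formula for sampling without replacement gives $\mathbb E\|E\|_F^2\le s^{-1}\mathbb E\|a_1a_1^\top-I\|_F^2$. So for large $b$ the first inequality fails with probability at most $0.02$.

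Put $q_j=a_j^\top\Psi a_j-\tr\Psi$. Then $\sum_jq_j=0$ and $\langle\Psi,E\rangle=s^{-1}\sum_{j\in\mathcal S}q_j$. Along any sequence of covariate matrices with $\mu\to0$, Lindeberg's theorem gives $a_j\Rightarrow\mathcal N(0,I)$. The limiting law of $q_j$ has no atom, because $\Psi\ne0$. Hence there are $\kappa,\mu>0$ for which $\Pr(|q_j|\le\kappa)\le0.01$.

By Markov's inequality, with probability at least $0.98$ at least half of the $|q_j|$ exceed $\kappa$, and then $\sigma^2\ge\kappa^2/2$. With probability at least $0.98$, $m_3$ is at most a constant. Condition on any $D$ with both properties. For large $b$ and $s_0$, Lemma~\ref{lem:be} shows that the second inequality fails with probability at most $0.02$. The total failure probability is at most $0.08$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sketch}]
We show that the exact likelihood has a flat ridge of singular covariances, and that the sketch tilts it.

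\emph{The ridge.} Let $K=I$, $\nu=(v+1)/4$ and $F=4f$. Separating group means from within-group contrasts gives, up to a constant,
\[
F=2\log\det(H+\nu I)+2\log\det(H+4\nu I)+36\tr(H+4\nu I)^{-1}+12\log\nu+5/\nu .
\]
At $C=2$, $\nu=1$ and $x=\lambda=0$, differentiation gives
\[
F_C=F_\nu=0,\qquad F_\lambda=\frac14,\qquad
\begin{pmatrix}F_{CC}&F_{C\nu}\\F_{C\nu}&F_{\nu\nu}\end{pmatrix}=\begin{pmatrix}1/18&8/9\\8/9&146/9\end{pmatrix}.
\]
The determinant is $1/9$, so this is a regular boundary point, with $\bar u=(2,3)$. The function $F$ depends on $H$ only through its eigenvalues. Indexing profiles by the kernel, we get $u_I(x)=(2/(1+x^2),3)$, and $\varphi_I$ is constant.

\emph{The tilt.} Since $\varphi_I'\equiv0$, Taylor's theorem gives
\begin{equation}\label{eq:tilt}
\varphi_{I+E}'(x)=\langle\Psi,E\rangle+O\big(|x|\,\|E\|_F+\|E\|_F^2\big).
\end{equation}
Because $f_u=0$ on the ridge, $\Psi$ is the derivative at $x=0$, along the ridge, of $f_K=\frac14(M^{-1}-M^{-1}yy^\top M^{-1})$. In group 3, up to $O(x^2)$, the off-diagonal entry of $(H+4I)^{-1}$ is $-x/12$, and $(H+4I)^{-1}y^{(3)}=(1,-x/2)$. The corresponding entry of $\Psi$ is $\frac14(\frac12-\frac1{12})=\frac5{48}$. So $\Psi\ne0$.

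Take $b$ and $\mu$ from Lemma~\ref{lem:sketch}. Choose $r$ small, with $[-r,r]\subset\mathcal U$, and $s_0$ large. On the event \eqref{eq:event}, equation \eqref{eq:tilt} gives
\begin{equation}\label{eq:slope}
\frac1{2b\sqrt s}\le|\varphi_{K'}'(x)|\le O\Big(\frac1{\sqrt s}\Big)\qquad\text{for }|x|\le r .
\end{equation}
Start at $(\bar u,0,\lambda_0)$, where $\lambda_0<\bar\lambda$ is so small that $A^2\lambda_0\le r/8$ and every step of $x$ within $[-r,r]$ is shorter than $r/4$. This point tracks for $K=I$. After enlarging $s_0$, it also tracks for every $K'$ satisfying \eqref{eq:event}.

\emph{The exact run.} Lemma~\ref{lem:drift}(b) and \eqref{eq:clock} give $|x_t|\le A^2\lambda_0$ for all $t$. By part (c), both $f(\theta_t)-f_\infty$ and $\chi(\theta_t)^2$ are $O(1/t)$. This proves (i).

\emph{The sketched run.} Assume \eqref{eq:event}. For large $s_0$ we have $K'\succeq I/2$. Also $\|M\|\ge\max\{\|H\|,v\}$, so monotonicity of $f$ makes the run $B$-bounded for a constant $B$. Until the run leaves $[-r,r]$,
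\[
|x_t|\le r/8+O\big((1+\log t)/\sqrt s\big).
\]
So $|x_t|\le r/4$ for all $t\le t_*=\lceil\exp(c_1\sqrt s)\rceil$, where $c_1>0$ is a small constant. At all these times, part (c) and \eqref{eq:slope} give $\chi(\theta_t)=\Omega(s^{-1/2})$.

The slope in \eqref{eq:slope} has constant sign. The drift terms in part (b) therefore all point the same way, while the error terms sum to at most $r/8$. The run cannot stay in $[-r/2,r/2]$ forever, since then $\sum\lambda_t=\infty$. So $r/2\le|x_{t'}|\le r$ at some time $t'>t_*$, and
\[
f(\theta_{t_*})-f_\infty\ge f(\theta_{t_*})-f(\theta_{t'})\ge\frac r{8b\sqrt s}-\frac{2A^2}{t_*}=\Omega(s^{-1/2}).
\]
Taking $c$ small proves (ii).
\end{proof}

In this example, if $s/\log^2p\to\infty$, the sketched algorithm takes time superpolynomial in $p$, while the exact algorithm takes $O(p)$ arithmetic operations. The example is symmetric, and the accuracy it demands is of the same order as the error of the sketch. The next section needs neither feature.

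\section{Average-Case Bounds}\label{sec:avg}

Suppose that group 1 has rank one, say $Z^{(1)\top}Z^{(1)}=\zeta\zeta^\top\ne0$, as happens when a subject is observed once. Put
\[
\pi_i=\min\{\|Z^{(i)}g\|^2:\zeta^\top g=1\},
\]
which measures the information in group $i$ about $\zeta^\top\gamma^{(i)}$. Call a group \emph{short} if all its rows are multiples of $\zeta^\top$, and \emph{long} if its rows together with $\zeta^\top$ span $\R^d$. Let $\pi_*$ be the least $\pi_i$ among the long groups, and $\bar n$ their mean size. We call $Z$ a \emph{dropout design} if
\begin{enumerate}
\item[(D1)] every group is short or long, and $\pi_i\le1$ for the short groups;
\item[(D2)] at least $d-1$ long groups have $\pi_i>\pi_*$;
\item[(D3)] $\pi_*<\bar n-d+1$ and $n>\rank Z$.
\end{enumerate}
For example, take a random intercept and slope, with distinct visit times within each subject and a common baseline visit. This is a dropout design as soon as some subject is seen once, some subject exactly twice, and some subject more often. Indeed, $\pi_i=1$ for subjects with at most two visits, $\pi_i>1$ for the others, and $\bar n>2$. The remaining subjects are unrestricted in number.

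\begin{theorem}[Heavy-tailed running time]\label{thm:tail}
Let $d\ge2$, let $Z$ be a dropout design, and let $K\succeq0$ be any kernel, exact or sketched. There are $\delta>0$ and a nonempty open set $\Theta$ of starting points with the following property. If $y$ has a density bounded away from zero on compact sets, then for some $c>0$ and all $\theta_0\in\Theta$,
\begin{equation}\label{eq:tail}
\Pr(T_\delta>t)\ge\frac c{\log^2t}\qquad\text{for all }t\ge2 .
\end{equation}
In particular, $\mathbb E\,T_\delta^{\,\alpha}=\infty$ for every $\alpha>0$. The same $\delta$ and $\Theta$ work throughout a neighborhood of $(K,Z)$.
\end{theorem}

Responses drawn from the LMM satisfy the density condition, whatever the true $H\succeq0$ and $v>0$.

\begin{corollary}[Any fixed start]\label{cor}
Let $d\ge2$, $m\ge d+1$, and $n_i\ge d$ for all $i$. Fix $\Phi$ and any starting point, and use either the exact kernel or any fixed sketching matrix. If $(X,Z^{(1)},\dots,Z^{(m)},y)$ has a joint density bounded away from zero on compact sets, then \eqref{eq:tail} holds for some $\delta,c>0$.
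\end{corollary}

The corollary covers Gaussian designs with responses from the model, and Gaussian perturbations of an arbitrary data set.

The proofs use a degenerate critical point of $h(u,x)=f(u,x,0)$. A regular boundary point is a \emph{fold} if $\nabla h=0$ there, $\nabla^2h$ is positive semidefinite with kernel spanned by one vector $k$, and
\[
D^3h[k,k,k]\ne0,\qquad\nabla_y\big(Dh[k]\big)\ne0 .
\]
These conditions can be checked in one dimension. Let $z$ be any local coordinate with $Dz[k]=1$, and let $\psi(z)$ be the local minimum of $h$ over the other coordinates. The curve of minimizers is tangent to $k$. Since $\nabla h=0$ and $\nabla^2h\,k=0$, the chain rule shows that the two displayed quantities equal $\psi'''$ and $\nabla_y\psi'$.

\begin{lemma}[Passage through a fold]\label{lem:passage}
Suppose that the data $\bar\omega$ have a fold. There are $\delta,c>0$, a nonempty open set $\Theta$ of starting points, and a smooth function $a$ on a neighborhood $\Omega$ of $\bar\omega$, with $a(\bar\omega)=0$ and $\nabla_ya(\bar\omega)\ne0$, such that
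\[
T_\delta\ge\exp\big(c/\sqrt{a(\omega)}\big)\qquad\text{whenever }\theta_0\in\Theta,\ \omega\in\Omega,\ a(\omega)>0 .
\]
\end{lemma}
\begin{proof}
By the Morse lemma with parameters, there are coordinates $(z,w)\in\R\times\R^{d-2}$ for $x$, depending smoothly on $\omega$, in which
\[
\varphi_\omega=\psi_\omega(z)+\|w\|^2/2 .
\]
After reflecting and translating $z$, we have $\psi_\omega''(0)=0$ and $\psi_\omega'''<0$. Put $g=-\psi_\omega'$ and $a(\omega)=g(0)$. The fold conditions give the stated properties of $a$. For $a>0$ we have $g(z)\ge a$, $g(z)\asymp a+z^2$ and $g'(z)=O(|z|)$.

\emph{An invariant cone.} In these coordinates, Lemma~\ref{lem:drift}(b) reads
\[
(z^+,w^+)=(z,w)-\lambda P\,(-g,w)+O(\lambda^2),
\]
with $P$ bounded and uniformly positive definite. After enlarging $A$ and decreasing $\bar\lambda$, it follows that
\begin{align*}
|z^+-z|&\le A\lambda(g+\|w\|+\lambda),\\
\|w^+\|&\le(1-\lambda/A)\|w\|+A\lambda(g+\lambda),\\
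\varphi_\omega(x^+)&\le\varphi_\omega(x)-\lambda g^2/A+A\lambda^2(g+\|w\|+\lambda).
\end{align*}
Fix a small $r$, assume $0<a\le r^2$, and consider tracking points with $|z|\le r$ and
\begin{equation}\label{eq:cone}
\|w\|<4A^2g(z),\qquad\lambda<g(z)/(12A^4).
\end{equation}
Implied constants below do not depend on $r$. At these points $\|w\|=O(r^2)$, so $x\in\mathcal U$. Also $g+\|w\|+\lambda\le6A^2g$, whence
\begin{equation}\label{eq:conestep}
|z^+-z|\le6A^3\lambda g=O(r^4),\qquad\varphi_\omega(x^+)\le\varphi_\omega(x)-\frac{\lambda g^2}{2A}.
\end{equation}
Because $g'=O(r)$, for small $r$ we get $g(z^+)\ge(1-\lambda/(2A))g(z)$. On the other hand,
\[
\|w^+\|<(1-\lambda/A)4A^2g+2A\lambda g=4A^2\Big(1-\frac\lambda{2A}\Big)g,\qquad\lambda^+\le(1-\lambda/A)\lambda .
\]
So \eqref{eq:cone} holds at the next iterate too.

\emph{The starting points.} For $\bar\omega$, choose a tracking point with $z=-r/2$, $w=0$, and $\lambda$ small enough for \eqref{eq:cone}. Let $\Theta$ be a small neighborhood of it, and shrink $\Omega$. Then, for every $\omega\in\Omega$, every start in $\Theta$ tracks and satisfies \eqref{eq:cone}, $-3r/4<z_0<-r/4$ and $\varphi_\omega(x_0)<\psi_\omega(-3r/4)$.

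\emph{The run passes the fold.} Let $a>0$, so that $\psi_\omega$ is decreasing. Since $\psi_\omega(z_t)\le\varphi_\omega(x_t)\le\varphi_\omega(x_0)$, the run stays to the right of $-3r/4$. It cannot stay to the left of $r/2$ forever. Otherwise $\sum\lambda_t=\infty$, and \eqref{eq:conestep} with $g\ge a$ would make $\varphi_\omega$ unbounded. At the first time $t'$ with $z_{t'}\ge r/2$ we have $z_{t'}\le r$, and
\[
f_\infty\le f(\theta_{t'})\le\psi_\omega(r/2)+O(r^4)+A\lambda_{t'} .
\]

\emph{The passage is slow.} While $z\le-\sqrt a$, \eqref{eq:conestep} gives $|z^+-z|=O(\lambda z^2)$. So $z^+<0$, and $1/|z|$ increases by $O(\lambda)$. By \eqref{eq:clock}, $1/|z_t|\le4/r+O(1+\log t)$ during this phase. If $c$ is small and $\Omega$ is small enough, the phase therefore lasts at least until $t_*=\lceil\exp(c/\sqrt a)\rceil$. Then $t'>t_*$ and $f(\theta_{t_*})\ge\psi_\omega(0)-A\lambda_{t_*}$. Hence
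\[
f(\theta_{t_*})-f_\infty\ge\int_0^{r/2}g(z)\,dz-O(r^4)-\frac{2A^2}{t_*}.
\]
The integral is at least a constant times $r^3$. Taking first $r$ and then $\Omega$ small, the right side exceeds a constant $\delta>0$.
\end{proof}

\begin{lemma}[Existence of a fold]\label{lem:exist}
Let $Z$ be a dropout design with $d\ge2$, and let $K=0$. After an invertible change of basis for the random effects, some response $y$ has a fold.
\end{lemma}
\begin{proof}
We find a fold in a limit where the first $d-1$ random effects of the long groups are observed without noise, and then perturb back.

\emph{The limit.} Choose a basis in which $\zeta=e_d$, and write $\gamma^{(i)}=(\gamma_i',\gamma_{id})$. Rotate the observations within each group. A long group then has $d-1$ leading rows whose first $d-1$ columns form an invertible matrix $U_i$. Apart from these leading rows, each group has one row $\sqrt{\pi_i}\,e_d^\top$ if $\pi_i>0$, and all its other rows are zero. By (D3), there is at least one zero row. Let $\ell$ be the number of long groups, and let $N=n-\ell(d-1)$ be the number of non-leading rows.

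Change the basis again so that the first $d-1$ columns are multiplied by $1/\xi$. Give the leading rows of group $i$ the response $U_ib_i/\xi$. Multiplying these observations by $\xi U_i^{-1}$ changes $F=mf$ by a constant, and turns them into an observation of $\gamma_i'+O(\xi)$ with value $b_i$. Up to that constant, $F$ therefore extends smoothly to $\xi=0$, where $\gamma'_i=b_i$ is observed exactly.

\emph{The response.} By (D2), there are distinct long groups $i_0,\dots,i_{d-1}$ with $\pi_{i_0}=\pi_*$ and $\pi_{i_j}>\pi_*$ for $j\ge1$. For a small $\beta>0$ put
\[
b_{i_0}=\sqrt{\ell-\beta^2}\,e_1,\qquad b_{i_1}=\beta e_1,\qquad b_{i_j}=\sqrt\ell\,e_j\quad(2\le j\le d-1),
\]
and let the other $b_i$ vanish. Then $\sum b_ib_i^\top=\ell I$ and $\sum\pi_ib_ib_i^\top=\diag(k_1,\dots,k_{d-1})$, where $k_1=\ell\pi_*+O(\beta^2)$ and $k_j=\ell\pi_{i_j}$ for $j\ge2$. By (D1)--(D3), we can fix $\beta$ so that
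\begin{equation}\label{eq:ineq}
k_1<k_j\ \ (j\ge2),\qquad k_1<\sum_{\rm long}\pi_i,\qquad\eta_0:=k_1+\sum_{\rm short}\pi_i<N .
\end{equation}
Give response $\sqrt\eta$ to the nonzero row of group 1, response $\tau$ to the row $\sqrt{\pi_{i_1}}e_d^\top$ of group $i_1$, and response $\sqrt{N-\eta-\tau^2}$ to one zero row. All remaining responses are zero. The parameters $(\eta,\tau)$ range near $(\eta_0,0)$.

At $\xi=0$, the row $\sqrt{\pi_i}e_d^\top$ of a long group has conditional mean $\sqrt{\pi_i}\,x^\top b_i$ and conditional variance $v+\pi_i\lambda$. In a short group it has mean zero and variance $v+\pi_i(\lambda+x^\top Cx)$. At $\lambda=0$ we obtain
\begin{align*}
F={}&\ell(\log\det C+\tr C^{-1})+N\log v+\sum_{\rm short}\log\Big(1+\frac{\pi_i\,x^\top Cx}v\Big)\\
&+\frac\eta{v+x^\top Cx}+\frac{N-\eta+\sum_jk_jx_j^2-2\tau\beta\sqrt{\pi_{i_1}}\,x_1}v .
\end{align*}
For $(\eta,\tau)=(\eta_0,0)$, the point $C=I$, $v=1$, $x=0$ is critical. Its Hessian is block diagonal, with a positive definite $u$-block and with $x$-block $2\diag(k_j-k_1)$. By \eqref{eq:ineq}, the kernel is the $x_1$-axis, and
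\[
F_\lambda=\sum_i\pi_i-\eta_0=\sum_{\rm long}\pi_i-k_1>0 .
\]

\emph{The fold.} Use $z=x_1\sqrt{C_{11}/v}$ in place of $x_1$, and let $\psi(z;\eta,\tau)$ be the local minimum of $F$ over the other coordinates. The function $F$ is unchanged by reversing the sign of any of the random effects $2,\dots,d-1$. The local minimizer is unique, so it has $C$ diagonal and $x_j=0$ for $j\ge2$. Minimizing over $C$ and $v$ gives, up to a constant,
\[
\psi(z;\eta,0)=\ell\log(\ell+k_1z^2)+\sum_{\rm short}\log(1+\pi_iz^2)+N\log\Big(N-\frac{\eta z^2}{1+z^2}\Big).
\]
The right side is analytic and unbounded on $\R$, so it is not constant near $z=0$.

At $(z,\eta,\tau)=(0,\eta_0,0)$ we have $\psi'=\psi''=0$ and
\[
\partial_\tau\psi'=-2\beta\sqrt{\pi_{i_1}}\ne0,\qquad\partial_\eta\psi'=0,\qquad\partial_\eta\psi''=-2 .
\]
So the Jacobian of $(\psi',\psi'')$ in $(\eta,\tau)$ is invertible, and for small $z$ the equations $\psi'=\psi''=0$ have a smooth solution $(\eta(z),\tau(z))$. Suppose that $\psi'''$ vanished along this solution for all small $z$. Differentiating the two equations would show that $(\eta(z),\tau(z))$ is constant. Then $\psi(\cdot\,;\eta_0,0)$ would be constant near zero, which is false.

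Hence there are arbitrarily small $z$ with $\psi'=\psi''=0$ and $\psi'''\ne0$. Fix one so small that $\partial_\tau\psi'\ne0$, $F_\lambda>0$ and $F_{uu}\succ0$ still hold, the Hessian at fixed $z$ is still positive definite, and the Jacobian is still invertible. For small $\xi>0$, the implicit function theorem adjusts $(\eta,\tau)$ to keep $\psi'=\psi''=0$ at this $z$. The other conditions are open, so we obtain a fold.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
First let $K=0$, and apply Lemmas~\ref{lem:exist} and~\ref{lem:passage}. Choose a coordinate $y_j$ with $\partial a/\partial y_j\ne0$. When the kernel, the design and the other responses are near their base values, $a$ has a simple zero in $y_j$ near its base value, with uniformly bounded derivative. By Fubini's theorem, within a fixed ball,
\begin{equation}\label{eq:volume}
\operatorname{vol}\{y:0<a\le\alpha\}\ge c_1\alpha
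\end{equation}
for all small $\alpha$, uniformly over a neighborhood of the kernel and the design. Take $\alpha=(c/(2\log t))^2$, with $c$ from Lemma~\ref{lem:passage}. This proves \eqref{eq:tail} for large $t$, and decreasing the constant extends it to $t\ge2$. The change of basis is undone by \eqref{eq:equiv}.

For a general $K$, the pair $(K/\rho^2,Z)$ lies in the neighborhood just found once $\rho$ is large. Apply \eqref{eq:equiv} with $W=I/\rho$. The claim about moments follows by integrating the tail.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Give group 1 the row $e_d^\top$, group 2 the rows $e_1^\top,\dots,e_{d-1}^\top$, and groups $3,\dots,d+1$ the rows of $I_d$. Let all other rows vanish. This is a dropout design, with $\pi_*=0$ and rank $d^2<n$. Apply the preceding proof with $K=0$, and use \eqref{eq:equiv} to move a point of $\Theta$ to the given start. Then \eqref{eq:volume} holds uniformly for $Z$ in an open set and for all small $X$, since the exact and sketched kernels both tend to zero with $X$. Integrate over $(X,Z)$.
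\end{proof}

The slow passage is hard to detect from the iterates. By Lemma~\ref{lem:drift}, $f$ changes by only $O(1/t)$ per step during it. A rule that stops when successive log-likelihoods agree can therefore stop while $f$ is still more than $\delta$ above the value that the same run would eventually reach.

\section{Conclusions}\label{sec:concl}

The per-iteration bound for the fast EM of \cite{TRZM18} cannot be extended to a general polynomial bound on running time. On bounded runs of fixed size, the worst-case number of iterations to $\epsilon$-stationarity is $\exp(\Theta(1/\epsilon))$ already with two random effects, and the sketch alone can cause this behavior. For dropout designs and an open set of starts, the running time on data from the model has no finite moment.

The constants in Theorem~\ref{thm:tail} depend on the design and may be small, so it describes the tail and not the typical run. We do not know whether $1/\log^2t$ is the exact order of that tail. Our lower bounds concern the update \eqref{eq:em}, and do not cover parameter-expanded or Newton-type methods. Indeed, the proof of Theorem~\ref{thm:upper} gives $S_\epsilon=O(1/\epsilon)$ for any method whose iterates satisfy \eqref{eq:bounded} and which decreases $f$ by a constant times $\chi^2$ at each step. Gradient descent in $(R,\sigma)$ with backtracking has this decrease on bounded runs, and it can use the same sketched kernel.

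\end{document}
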